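# Independent Errors in Online Private Conformal Prediction: A Sharp Privacy Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

On exchangeable data, the errors of an online conformal predictor are independent coin tosses. Locally private online methods have so far aimed at a much weaker property, long-run coverage. We determine exactly when independence survives local privacy. At miscoverage level $\alpha$, put
$$\epsilon^*(\alpha)=2\,\operatorname{arsinh}\frac{1}{2\sqrt{\alpha(1-\alpha)}}.$$
For $\epsilon\ge\epsilon^*$, we construct a consistent, one-pass, $\epsilon$-locally private predictor whose entire infinite error sequence is arbitrarily close in total variation to i.i.d. Bernoulli$(\alpha)$, uniformly over all score distributions. For $\epsilon<\epsilon^*$, every consistent $\epsilon$-locally private predictor has total variation distance one on some i.i.d. stream. The general criterion, which also covers approximate and Gaussian privacy, is that a private report must retain at least half of the Fisher information in the error indicator. Above the threshold we find the sharp constant for the calibration cost of independence. We also give a predictor that combines independence with long-run coverage on adversarial streams, and we show that under Gaussian privacy a trusted curator removes the threshold.

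## 1. Introduction

Conformal prediction (CP) turns a predictive model into prediction sets with distribution-free guarantees. Its founding online result, due to Vovk (2002), says that on exchangeable data the errors of the smoothed conformal predictor are i.i.d. Bernoulli$(\alpha)$. This gives coverage at every time, binomial error counts on every window, and the law of runs of failures. It also lets one audit a deployed predictor with any test designed for a coin.

Zhang et al. (2025a) brought online CP to the local model of differential privacy. Each individual releases only a noisy subgradient, and the server updates a threshold in one pass. Their validity criterion is that the frequency of errors tends to $\alpha$. Two obstacles separate this criterion from Vovk's theorem:

1. **Loss of ranks.** The classical proof uses the exact rank of each new score, which a private server never sees.
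2. **Noisy feedback.** The server cannot distinguish a real excess of errors from privacy noise. Reacting to the noise makes later errors dependent.

We show that these obstacles can be overcome exactly when the privacy budget reaches an explicit value. Let $\rho\in(0,1]$ be the fraction of Fisher information that the privacy constraint preserves in a Bernoulli$(\alpha)$ bit. Our **contributions** are as follows.

- **A sharp threshold.** Among consistent private predictors, the infimum of the worst-case total variation distance between the errors and coin tossing is $0$ if $\rho\ge1/2$, and $1$ if $\rho<1/2$. The negative half covers all sequentially interactive protocols, whatever the individuals report.
- **The exact price above the threshold.** With independent errors, the optimal cumulative squared error of conditional coverage is $\alpha(1-\alpha)\frac{\rho}{2\rho-1}\log T$, to first order.
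- **Arbitrary streams and central privacy.** For $\rho>1/2$, a noisy quantile tracker has both independent errors on exchangeable streams and long-run coverage on all streams. Run by a trusted curator, it is $\mu$-Gaussian private for any prescribed $\mu>0$.

Here "independent" means within an arbitrarily small total variation tolerance. We show that some tolerance is necessary near the threshold.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the threshold and the price. Section 5 treats arbitrary streams, and Section 6 evaluates the formulas. All proofs are in the Appendix.

## 2. Related Work

Independence of online conformal errors is proved by Vovk (2002) through a time-reversal argument; see also Vovk et al. (2005) and Angelopoulos et al. (2024a, Chapter 8). A separate line of work obtains long-run coverage on arbitrary streams by feedback (Gibbs & Candès, 2021; Podkopaev et al., 2024). Angelopoulos et al. (2024b) combine this guarantee with convergence on i.i.d. data. Gui et al. (2026) and Liu (2026) quantify the cost of forcing the error count to stay close to its target. These results have no privacy constraint.

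Private CP has mainly been studied in the batch setting, both centrally (Angelopoulos et al., 2022; Cho & Awan, 2026; Wu et al., 2026) and locally (Penso et al., 2025). Those guarantees concern a single test point. The closest online works are Zhang et al. (2025a), the binary-report method of Zhang et al. (2025b), and the analysis of corrupted feedback by Wang et al. (2026). They address average coverage. Cai et al. (2026) study sequential inference for quantiles under local privacy. To our knowledge, no consistent private predictor was known to have independent errors, and no obstruction was known.

Several of our tools have earlier sources. The upper bounds use time reversal, as in Vovk's proof and in the output theorem of Burke (1956) and its Brownian analogues (O'Connell & Yor, 2001). The moment conditions in Section 5 truncate a functional equation for characteristic functions posed by Dugué (1957). The lower bounds use the coding argument of Rissanen (1984), in the pathwise style of Ploberger & Phillips (2003). The central privacy proof uses the shifting idea of Feldman et al. (2018).

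## 3. Preliminary

Fix $\alpha\in(0,1)$ and write $\sigma^2=\alpha(1-\alpha)$. A fixed score function gives $S_t=S(X_t,Y_t)\in[0,1]$. Real-valued scores, including those of conformal quantile regression, can first be mapped increasingly into $[0,1]$. A threshold $q_t\in[-\infty,\infty]$ defines the prediction set and its error:
$$\hat C_t(X_t)=\{y:S(X_t,y)\le q_t\},\qquad e_t=\mathbf 1\{S_t>q_t\}.$$

**Definition 3.1 (Predictor).** In round $t$, the server draws fresh randomness $\Omega_t$. Using $\Omega_t$ and the history $\mathcal H_{t-1}=\sigma(\Omega_s,M_s:s<t)$, it chooses $q_t$ and a randomizer $K_t$. Individual $t$ returns a message $M_t\sim K_t(\cdot\mid S_t)$. All spaces are standard Borel.

We describe a privacy constraint by a pair of distinct distributions $Q=(Q_0,Q_1)$. We assume that some Markov kernel maps $(Q_0,Q_1)$ to $(Q_1,Q_0)$.

**Definition 3.2 (Local privacy).** A predictor is *$Q$-private* if, for every randomizer $K_t$ it may choose and all scores $s,s'$, some Markov kernel maps $(Q_0,Q_1)$ to $(K_t(\cdot\mid s),K_t(\cdot\mid s'))$.

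In particular, reporting $Z\sim Q_e$ for one bit $e$ computed from the score is $Q$-private. By Blackwell's theorem, Definition 3.2 is the local form of $f$-differential privacy (Kairouz et al., 2015; Dong et al., 2022). It includes the usual notions:

- Pure $\epsilon$-local differential privacy (LDP) corresponds to randomized response with flip probability $1/(1+e^\epsilon)$.
- $(\epsilon,\delta)$-LDP corresponds to openly revealing the bit with probability $\delta$, and otherwise using randomized response.
- Local $\mu$-Gaussian differential privacy (GDP) corresponds to $Q_e=\mathcal N(\mu e,1)$.

For $h\in[0,1]$ let $Q_h=(1-h)Q_0+hQ_1$. For $h\in(0,1)$ let $\pi_h=h\,dQ_1/dQ_h$ be the posterior probability that the bit is one. Define
$$\rho=\frac{\operatorname{Var}_{Q_\alpha}(\pi_\alpha)}{\sigma^2},\qquad \xi(z)=\frac{\pi_\alpha(z)-\alpha}{\rho},\qquad V=\frac{\sigma^2}{\rho},\qquad \iota=2-\frac1\rho. \tag{1}$$
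Since $\mathbb E_{Q_1}\pi_\alpha=\mathbb E_{Q_\alpha}\pi_\alpha^2/\alpha$, direct calculation gives
$$\mathbb E_{Q_h}\xi=h-\alpha,\qquad \mathbb E_{Q_\alpha}\xi^2=V,\qquad \frac{dQ_h}{dQ_\alpha}=1+(h-\alpha)\frac{\xi}{V}. \tag{2}$$
Thus $-\xi(Z)$ is a bounded, unbiased private subgradient of the pinball loss. The Fisher information of $Q_h$ at $h=\alpha$ is $\rho/\sigma^2$, compared with $1/\sigma^2$ for the bit itself.

In the three examples, with $G$ standard normal,
$$\rho_\epsilon=\frac{4\sigma^2\sinh^2(\epsilon/2)}{1+4\sigma^2\sinh^2(\epsilon/2)},\qquad \rho_{\epsilon,\delta}=\delta+(1-\delta)\rho_\epsilon,\qquad \rho_\mu=1-\mathbb E\frac1{1-\alpha+\alpha e^{\mu^2/2+\mu G}}. \tag{3}$$

**Definition 3.3 (Independent errors).** A predictor is *$\gamma$-independent* if, for i.i.d. scores from every distribution $P$ on $[0,1]$,
$$\mathrm{TV}\big(\mathrm{Law}(e_1,e_2,\dots),\ \mathrm{Ber}(\alpha)^{\otimes\infty}\big)\le\gamma.$$

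By de Finetti's theorem, the same bound then holds for every infinite exchangeable stream. The tolerance is spent once for the whole stream, so every statement about coin tossing transfers to the errors with a loss of at most $\gamma$ in probability.

A server can produce independent errors by issuing the empty set with probability $\alpha$ and the full set otherwise. The next definition excludes this. Call $P$ *regular* if it has no atoms and its distribution function is strictly increasing on $[0,1]$. Write $q^*$ for its $(1-\alpha)$-quantile.

**Definition 3.4 (Consistency).** A predictor is *consistent* if $T^{-1}\sum_{t\le T}\mathbb P(|q_t-q^*|>r)\to0$ for every regular $P$ and every $r>0$.

## 4. Online private conformal prediction with independent errors

We first motivate the update. Suppose a state $y_s$ has mean zero and variance $v_s$, the error probability is $\alpha-y_s$, and $y_{s+1}=y_s+\eta_s\xi(Z_s)$. Then $\operatorname{Cov}(e_s,y_{s+1})=\sigma^2\eta_s-v_s$. For the next state to forget the last error, we want $v_s=\sigma^2\eta_s$. The variance recursion $v_{s+1}=(1-2\eta_s)v_s+\eta_s^2V$ then forces
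$$1/\eta_{s+1}\approx1/\eta_s+\iota.$$
Precision can therefore be maintained only if $\iota\ge0$, that is, $\rho\ge1/2$.

Algorithm 1 makes the error probability exactly linear near the operating point, for every $P$. It does so by mixing a pilot threshold with the two trivial sets.

**Algorithm 1: Private prediction with independent errors**

**Input:** $\alpha$, a channel $Q$ with $\rho\ge1/2$, and an integer $k_0$.

For epochs $k=k_0,k_0+1,\dots$, put $n_k=2^{k^2}$ and $m_k=\lceil n_{k-1}/k^7\rceil$.

1. **Pilot.** For each $i=1,\dots,k$, ask $k^5m_k$ new individuals to report $\mathbf 1\{S>i/k\}$ through $Q$. Let $\hat p_i$ be $\alpha$ plus the average of their values $\xi(Z)$. In these rounds, independently issue the empty set with probability $\alpha$ and the full set otherwise.
2. **Initialize.** Take the first $i$ with $\hat p_i\le\alpha$, or $i=k$ if there is none. Set
$$\hat q=i/k,\qquad \hat p=\hat p_i,\qquad w=\min\{1,(1/k+|\hat p-\alpha|)/\sigma^2\},\qquad \eta_s=\frac1{m_k+\iota s}.$$
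 Draw $\theta_1\sim\mathcal N(0,\sigma^2\eta_1)$.
3. **Track.** For $s=1,\dots,n_k$:
   - Use the threshold $\hat q$ with probability $1-w$. Issue the empty set with probability $\alpha-(1-w)\hat p-\theta_s$, clipped to $[0,w]$. Otherwise issue the full set.
   - Receive $Z_s\sim Q_{e_s}$ and set $\theta_{s+1}=\theta_s+\eta_s\xi(Z_s)$.

The algorithm makes one pass and stores a constant number of scalars. Each individual sends one bit through $Q$, so it is $Q$-private.

**Theorem 4.1 (Sharp threshold).**

(i) *If $\rho\ge1/2$, then for every $\gamma>0$ and all large $k_0$, Algorithm 1 is consistent and $\gamma$-independent.*

(ii) *If $\rho<1/2$, then for every consistent $Q$-private predictor there is a regular $P$ under which the law of $(e_t)_{t\ge1}$ is singular with respect to $\mathrm{Ber}(\alpha)^{\otimes\infty}$.*

*In particular, consistent $\epsilon$-LDP prediction with independent errors is possible if and only if $\epsilon\ge\epsilon^*(\alpha)$.*

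One fixed audit establishes (ii) for all predictors. With $d_t=t^{-1}\sum_{s<t}(e_s-\alpha)$, the statistic $\sum_{t\le T}d_t^2/\log T$ tends in probability to $\sigma^2$ for coin tosses. Under the distribution in (ii), it exceeds a larger constant with probability tending to one.

We next measure how close coverage can be to its target given the history. Define
$$x_t=\mathbb P(e_t=1\mid\mathcal H_{t-1})-\alpha,\qquad R_T(P)=\sum_{t\le T}\mathbb E x_t^2.$$
The conditional probability averages over the new score and the current round's randomization.

**Theorem 4.2 (Price of independence).** *Let $\rho>1/2$.*

(i) *For all large $k_0$ and every $P$, Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac{R_T(P)}{\log T}\le\frac{\sigma^2\rho}{2\rho-1}.$$

(ii) *Every consistent, $\gamma$-independent, $Q$-private predictor with $\gamma<1$ satisfies*
$$\sup_{P\ \mathrm{regular}}\ \liminf_{T\to\infty}\frac{R_T(P)}{\log T}\ge(1-\gamma)\frac{\sigma^2\rho}{2\rho-1}.$$
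*If instead $\rho=1/2$, this supremum is infinite.*

At $\rho=1$ the constant is $\sigma^2$, that of ordinary CP. The usual private information bound is $\sigma^2/\rho$. Independence multiplies it by $\rho^2/(2\rho-1)$, which diverges at the threshold.

The tolerance in Theorem 4.1 cannot be dropped.

**Proposition 4.3.** *For every $\alpha$ there is $\epsilon'>\epsilon^*(\alpha)$ such that no consistent $\epsilon$-LDP predictor with $\epsilon\le\epsilon'$ is $0$-independent.*

## 5. Independent errors with coverage on arbitrary streams

Algorithm 1 restarts, issues trivial sets on a slowly vanishing fraction of rounds, and is not designed for distribution shift. For $\rho>1/2$, all three drawbacks can be removed by adding *more* noise to a private quantile tracker.

Put $s_e=\mathbb E_{Q_e}\xi^2+\iota\sigma^2$ for $e\in\{0,1\}$. Let $N$ be the sum of a centered Gaussian variable and an independent centered two-point variable, each of variance $\iota\sigma^2/2$. A centered two-point law of given positive variance can have any third moment, so we can require
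$$\mathbb E N^3=3\big(\alpha s_1-(1-\alpha)s_0\big)-\mathbb E_{Q_\alpha}\xi^3. \tag{4}$$
Let $\Phi$ and $\phi$ denote the standard normal distribution function and density.

**Algorithm 2: Annealed private quantile tracking**

**Input:** $\alpha$, a channel $Q$ with $\rho>1/2$, an integer $t_0$, and exponents $a>1/3$, $b>0$ with $a+b<1/2$.

Set $\eta_t=(t+t_0)^{-a}$ and $\beta_t=(t+t_0)^b-(1+t_0)^b$. With $z_\alpha=\Phi^{-1}(1-\alpha)$, draw $\theta_1\sim\mathcal N\big(z_\alpha,\sigma^2\eta_1/\phi(z_\alpha)\big)$. For $t=1,2,\dots$:

1. Draw $U_t\sim\mathcal N(0,1)$ and use $q_t=(\theta_t+U_t)/\beta_t$. Here $q_1=\pm\infty$ according to the sign of the numerator.
2. Receive $Z_t\sim Q_{e_t}$, draw an independent copy $N_t$ of $N$, and set
$$\theta_{t+1}=\theta_t+\eta_t\big(\xi(Z_t)+N_t\big).$$

**Theorem 5.1.** *Let $\rho>1/2$ and $\gamma,\mu>0$. For all large $t_0$, Algorithm 2 is $Q$-private and has the following properties.*

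(i) *It is $\gamma$-independent.*

(ii) *For every regular $P$, $q_t\to q^*$ almost surely.*

(iii) *On every stream of scores in $[0,1]$, even one chosen adaptively, $T^{-1}\sum_{t\le T}e_t\to\alpha$ almost surely, and*
$$T^{-1/2}\sum_{t\le T}(e_t-\alpha)\Rightarrow\mathcal N\big(0,\alpha(1-\alpha)\big).$$

(iv) *If only the thresholds are released, the sequence $(q_t)_{t\ge1}$ is centrally $\mu$-GDP with respect to changing one score.*

By (iii), the error count obeys the binomial central limit theorem even on adversarial data.

**Remark 5.2.** Take the noiseless channel, so that $\rho=1$ and the server acts as a trusted curator. Theorem 5.1 then gives consistent prediction with independent errors under central $\mu$-GDP for every $\mu>0$. Under local $\mu$-GDP with small $\mu$, Theorem 4.1(ii) rules this out.

## 6. Numerical values

The following values are evaluations of the formula for $\epsilon^*$.

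| Coverage $1-\alpha$ | 0.50 | 0.80 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| $\epsilon^*(\alpha)$ | 1.763 | 2.095 | 2.568 | 3.136 | 4.635 |

At 90% coverage and $\epsilon=3$, the constant in Theorem 4.2 is $0.232$. The private information bound is $0.145$, and the non-private constant is $0.090$.

The experiments of Zhang et al. (2025a) use 90% coverage with $\epsilon\le2$ or $\mu\le2$. All these budgets are below the threshold. For the Gaussian case, pairing $G$ with $-G$ in (3) gives $1-\rho_\mu\ge1/(2(1-\alpha))>1/2$ whenever $\mu^2\le2\log((1-\alpha)/\alpha)$. At those budgets, no consistent locally private method can have independent errors.

## 7. Conclusion

Independent errors are compatible with consistent, locally private prediction exactly when a report retains at least half of the information in the error bit. The calibration cost of independence has an explicit constant that diverges at this point.

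Our results are theoretical. We have not optimized $k_0$ or $t_0$, and the values required by the proofs are large. We leave open whether tolerance zero is attainable at some larger finite budget, and whether one predictor can combine Theorem 4.2(i) with all of Theorem 5.1.

## Impact Statement

Monitoring procedures often treat conformal errors as coin tosses. Our results identify the local privacy budgets at which this can be justified, and those at which it can cause false alarms even on i.i.d. data.

# Appendix: Proofs

Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $\alpha$, $Q$ and the exponents of Algorithm 2. In particular, they do not depend on $P$, $k_0$ or $t_0$.

## A. A comparison lemma

Let $\zeta^{(0)},\zeta^{(1)}$ be independent sub-Gaussian variables with means $-\alpha$ and $1-\alpha$, where $\zeta^{(1)}$ is stochastically larger than $\zeta^{(0)}$. The increments of both algorithms, given the error bit, have these properties, because $\xi$ increases with the likelihood ratio.

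Let $\zeta^{(p)}$ be the mixture with weight $p$ on $\zeta^{(1)}$. Put $\zeta^+=\zeta^{(0)}+\zeta^{(1)}$ and $s_e=\mathbb E(\zeta^{(e)})^2$. Expanding the powers gives
$$\mathbb E(\zeta^+)^j-\mathbb E(\zeta^{(1-\alpha)})^j=\begin{cases}0,&j=1,\\ \mathbb E(\zeta^{(\alpha)})^2-2\sigma^2,&j=2,\\ \mathbb E(\zeta^{(\alpha)})^3-3(\alpha s_1-(1-\alpha)s_0),&j=3.\end{cases}\tag{5}$$

Consider a Markov chain with $e_t\sim\mathrm{Ber}(p_t(\theta_t))$ and $\theta_{t+1}=\theta_t+\eta_t\zeta_t$, where $\zeta_t$ is a fresh copy of $\zeta^{(e_t)}$. Assume $\eta_t/2\le\eta_{t+1}\le\eta_t\le1$.

Let $g_t$ be positive smooth densities with distribution functions $G_t$ and $\int|g_t'|\le C\eta_t^{-1/2}$. Define the forward and backward defects
$$F_t(\theta)=\frac{\mathbb EG_t(\theta-\eta_t\zeta^{(p_t(\theta))})-G_{t+1}(\theta)}{\eta_t},\qquad D_t(\theta)=\frac{\mathbb EG_t(\theta-\eta_t\zeta^+)-\mathbb EG_{t+1}(\theta-\eta_t\zeta^{(1-\alpha)})}{\eta_t}.$$
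The function $\omega(x)=\mathbb P(\zeta^{(0)}\le x)-\mathbb P(\zeta^{(1)}\le x)$ is nonnegative and integrates to one. Define the densities
$$\nu_t(\theta)=\int g_t(\theta-\eta_tx)\,\omega(x)\,dx,\qquad \nu_t^+(\theta)=\int g_{t+1}(\theta-\eta_tx)\,\omega(x)\,dx,$$
and put
$$\Delta_t=\int\frac{F_t^2}{\nu_t}+\int\frac{D_t^2}{\nu_t^+}+\int\nu_t\,\mathbf 1\{|p_t-\alpha|>\sigma^2/4\}.$$

**Lemma A.1.** *For every $n$,*
$$\mathrm{TV}\big(\mathrm{Law}(e_{1:n}),\mathrm{Ber}(\alpha)^{\otimes n}\big)\le\mathrm{TV}(\mathrm{Law}(\theta_1),g_1)+C\Big(\eta_1+\sum_{t\le n}\Delta_t\Big)^{1/2}.$$

*Proof.* We may assume that $\Delta=\sum_{t\le n}\Delta_t\le1$.

**1. An exact identity.** For fixed $t$, define the commuting operators $A_ef(\theta)=\mathbb Ef(\theta-\eta_t\zeta^{(e)})$. Then $\nu_t=(A_0-A_1)G_t/\eta_t$ and $\nu_t^+=(A_0-A_1)G_{t+1}/\eta_t$. With $u_t=(A_0G_t-G_{t+1})/\eta_t$, substitution gives
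$$u_t-p_t\nu_t=F_t,\qquad A_1u_t+A_0(\nu_t-u_t)=\nu_t^+,\qquad A_1u_t-\alpha\nu_t^+=D_t. \tag{6}$$

Let $\Gamma_t=\{|p_t-\alpha|\le\sigma^2/4,\ |F_t|\le\sigma^2\nu_t/4\}$ and $r_t=p_t+\mathbf 1_{\Gamma_t}F_t/\nu_t$. Then $r_t\in[0,1]$. We have $|F_t|\le F_t^2/\nu_t+\nu_t$ everywhere, and $|F_t|\le CF_t^2/\nu_t$ where the second condition in $\Gamma_t$ fails. Hence
$$\|r_t\nu_t-u_t\|_1=\int_{\Gamma_t^c}|F_t|\le C\Delta_t. \tag{7}$$

**2. A chain with known marginals.** Chain I starts from $\theta_1$ and uses $r_t$ in place of $p_t$. Before round $t$, it applies a correction kernel that changes the law of the state to $\nu_t$ by a maximal coupling.

By (6) and (7), its state $\theta_t^+$ just after round $t$ has a density within $C\Delta_t$ of $\nu_t^+$ in $L^1$. The bound on $\int|g_t'|$ gives
$$\|\nu_1-g_1\|_1\le C\sqrt{\eta_1},\qquad \sum_t\|\nu_t^+-\nu_{t+1}\|_1\le C\sum_t\frac{\eta_t-\eta_{t+1}}{\sqrt{\eta_t}}\le C\sqrt{\eta_1}.$$
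So the probability that any correction moves the state is at most
$$\mathrm{TV}(\mathrm{Law}(\theta_1),g_1)+C(\sqrt{\eta_1}+\Delta). \tag{8}$$

**3. Comparison with the true chain.** Chain II uses the same correction kernels, but uses $p_t$. Write $\mathrm{kl}$ for Bernoulli relative entropy, and recall that $\mathrm{kl}(r\|p)\le(r-p)^2/(p(1-p))$. The relative entropy of Chain I with respect to Chain II is
$$\sum_t\int\nu_t\,\mathrm{kl}(r_t\|p_t)\le C\Delta.$$
By Pinsker's inequality, their paths are within $C\sqrt\Delta$ in total variation. Chain II can be coupled with the true chain until a correction moves its state. Thus the errors of the true chain and of Chain I are within (8) plus $C\sqrt\Delta$.

**4. Time reversal.** In Chain I, put $y(\theta)=\mathbb P(e_t=1\mid\theta_t^+=\theta)-\alpha$. Since $|y|\le1$, equations (6) and (7) give
$$\mathbb Ey(\theta_t^+)^2=\mathbb E\big[2(e_t-\alpha)y(\theta_t^+)-y(\theta_t^+)^2\big]\le\int(2yD_t-y^2\nu_t^+)+C\Delta_t\le C\Delta_t.$$
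Given $\theta_t^+$, the later errors are independent of $e_t$. The chain rule in reverse time and Jensen's inequality therefore yield
$$\mathrm{KL}\big(\mathrm{Law}(e_{1:n})\,\|\,\mathrm{Ber}(\alpha)^{\otimes n}\big)=\sum_t\mathbb E\,\mathrm{kl}\big(\mathbb P(e_t=1\mid e_{t+1:n})\,\|\,\alpha\big)\le C\Delta$$
for Chain I. Pinsker's inequality completes the proof. ∎

## B. Analysis of Algorithm 1

**Proof of Theorem 4.1(i).**

**1. Linear response.** Fix an epoch $k\ge\sigma^{-2}$ and condition on its pilot. The choice of $w$ places $\alpha-(1-w)\hat p$ in $[1/k,\,w-1/k]$. The clipping is therefore inactive for $|\theta|\le1/k$.

Put $\theta^*=(1-w)(P(S>\hat q)-\hat p)$ and $y=\theta-\theta^*$. The error probability $p(\theta)$ is 1-Lipschitz, and it equals $\alpha-y$ for $|\theta|\le1/k$. On the event $\mathcal E=\{|\theta^*|\le1/(2k)\}$, it follows that
$$p-\alpha=-y\ \text{ for }|y|\le\tfrac1{2k},\qquad |p-\alpha|\le|y|,\qquad |p-\alpha+y|\le4ky^2. \tag{9}$$
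Since $|\theta^*|\le\max_i|\hat p_i-P(S>i/k)|$, a variance bound and Hoeffding's inequality give
$$\mathbb E(\theta^*)^2\le\frac{C}{k^4m_k},\qquad \mathbb P(|\theta^*|>r)\le2k\,e^{-cm_kr^2}. \tag{10}$$

**2. The defects.** On $\mathcal E$, apply Lemma A.1 with $\zeta^{(e)}$ distributed as $\xi$ under $Q_e$, and with $g_s$ the density of $\mathcal N(\theta^*,\sigma^2\eta_s)$.

Write $\eta=\eta_s$ and $z=y/(\sigma\sqrt\eta)$. Then $G_s(\theta)=\Phi(z)$ and $G_{s+1}(\theta)=\Phi(z\sqrt{1+\iota\eta})$. For bounded $\zeta,\zeta'$, a second-order Taylor expansion of $\Phi$ at $z$ gives
$$\frac{\mathbb EG_s(\theta-\eta\zeta)-\mathbb EG_{s+1}(\theta-\eta\zeta')}{\eta}=-g_s(\theta)\Big\{\mathbb E\zeta-\mathbb E\zeta'+\frac y2\Big(\frac{\mathbb E\zeta^2-\mathbb E\zeta'^2}{\sigma^2}+\iota\Big)+O(\eta e^{C|z|})\Big\}.$$

- For $F_s$, we have $\zeta'=0$, $\mathbb E\zeta=p-\alpha$ and $\mathbb E\zeta^2=V+O(|y|)$. The leading terms cancel by (9), because $V/\sigma^2+\iota=2$.
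- For $D_s$, equation (5) shows that the means agree and that the second moments differ by $V-2\sigma^2=-\iota\sigma^2$. The leading terms again cancel.

Thus $|F_s|+|D_s|\le Ck\eta e^{C|z|}g_s$.

Because $\omega$ has bounded support, both $\nu_s$ and $\nu_s^+$ are at least $c\,e^{-C|z|-\eta z^2/2}g_s$. Also $\int y^4\nu_s\le C\eta^2$, which bounds the last term of $\Delta_s$ by (9). For $\eta\le1/2$ we conclude that $\Delta_s\le Ck^2\eta_s^2$.

**3. Summing over epochs.** The initial total variation distance is at most $C|\theta^*|\sqrt{m_k}$. Average over the pilot using (10). The errors of the tracking rounds are then within
$$\mathbb P(\mathcal E^c)+\frac C{k^2}+C\Big(\frac1{m_k}+\frac{k^2n_k}{m_k^2}\Big)^{1/2}\le\frac C{k^2}$$
of coin tossing. The pilot errors are exact coin tosses, independent of the tracking errors, and different epochs are independent. The total distance is at most $\sum_{k\ge k_0}C/k^2$, which is below $\gamma$ for large $k_0$.

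**4. Consistency.** For regular $P$, uniform accuracy of the pilot estimates gives $\hat q\to q^*$ and $\hat p\to\alpha$ in probability as $k\to\infty$. Hence $\mathbb Ew\to0$. The pilot of epoch $k$ has length $k^6m_k=o(n_{k-1})$, so pilot rounds have density zero. ∎

**Proof of Theorem 4.2(i).** Pilot rounds contribute nothing to $R_T$. In epoch $k$, put $y_s=\theta_s-\theta^*$. On $\mathcal E$, let $\tau$ be the first $s$ with $|y_s|>1/(2k)$. Off $\mathcal E$, let $\tau=1$. Define
$$\tilde y_1=y_1,\qquad \tilde y_{s+1}=(1-\eta_s)\tilde y_s+\eta_s\big(\xi(Z_s)+y_s\big)\mathbf 1\{s<\tau\}.$$
Then $\tilde y_s=y_s$ for $s\le\tau$. By (9), the terms multiplying $\eta_s$ in the last summand are bounded martingale differences with conditional variance at most $V+C/k$.

By induction, their squared coefficients in $\tilde y_s$ sum to at most $\eta_1$. Azuma's inequality, (10) and the Gaussian tail of $\theta_1$ give
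$$n_k\,\mathbb P(\tau\le n_k)\le Ck\,n_k^2\,e^{-cm_k/k^2}\le C.$$

Moreover,
$$\mathbb E\tilde y_{s+1}^2\le(1-\eta_s)^2\,\mathbb E\tilde y_s^2+\eta_s^2(V+C/k).$$
We have $V=(2-\iota)\sigma^2$, $\eta_{s+1}\ge\eta_s-\iota\eta_s^2$ and $\eta_s\le1/k$. Induction, started by (10), gives $\mathbb E\tilde y_s^2\le(1+C'/k)\sigma^2\eta_s$ for a large enough constant $C'$.

The first $n\le n_k$ tracking rounds therefore contribute at most
$$C+\Big(1+\frac{C'}k\Big)\frac{\sigma^2}\iota\log\Big(1+\frac n{m_k}\Big)\le\frac{\sigma^2}\iota\log^+\frac n{n_{k-1}}+O(\log k).$$
If $T$ lies in epoch $K>k_0$, then $T\ge n_{K-1}$, so $K=O(\sqrt{\log T})$. Summing over epochs gives $R_T\le(\sigma^2/\iota)\log T+O(K\log K)$. Finally, $\sigma^2/\iota=\sigma^2\rho/(2\rho-1)$. ∎

## C. Lower bounds

Fix a consistent $Q$-private predictor. Let $P_h$ be the law of $S=(B+W)/2$, where $B\sim\mathrm{Ber}(h)$ and $W$ is independent and uniform on $[0,1]$. This law is regular for $0<h<1$. We have
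$$e_t=a_tB_t+b_t,\qquad a_t=\mathbf 1\{W_t\le2q_t<1+W_t\},\qquad b_t=\mathbf 1\{W_t>2q_t\}.$$

Given $W_t$, only two scores are possible. By Definition 3.2 and measurable selection, we can generate $M_t$ from $Z_t\sim Q_{B_t}$, the past, $\Omega_t$, $W_t$ and independent randomness. This simulation does not depend on $h$.

Let $\mathcal F_0$ contain all the variables $\Omega_t,W_t$ and all the simulation randomness. Put $\mathcal F_t=\mathcal F_0\vee\sigma(Z_1,\dots,Z_t)$. Then:

- the $Z_t$ are i.i.d. with law $Q_h$ and independent of $\mathcal F_0$;
- $a_t$ and $b_t$ are $\mathcal F_{t-1}$-measurable;
- given $\mathcal F_\infty$, the $B_t$ are independent with means $\pi_h(Z_t)$.

Let $I=[\alpha-\kappa,\alpha+\kappa]$ with $\kappa$ small. For sequences $y,y'$, write $\langle y,y'\rangle=\sum_{t\le T}y_ty_t'/\log T$ and $\|y\|^2=\langle y,y\rangle$.

**Lemma C.1.** *Let $y_t(\cdot)$ be $\mathcal F_{t-1}$-measurable random $C^1$ functions on $I$, and let $s>0$. Suppose that $T^{-1}\sum_{t\le T}\mathbb P_h(\inf_I y_t'<s)\to0$ for each $h\in I$. Then for almost every $h\in I$, under $\mathbb P_h$,*
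$$\|y(h)\|^2\ge s^2V(1-C\kappa)-o_P(1).$$

*Proof.* First let $\hat h_t\in I$ be any $\mathcal F_{t-1}$-measurable estimators. Define
$$L_T(h)=\prod_{t\le T}\frac{dQ_h}{dQ_\alpha}(Z_t),\qquad \hat L_T=\prod_{t\le T}\frac{dQ_{\hat h_t}}{dQ_\alpha}(Z_t),\qquad \bar L_T=\frac1{|I|}\int_IL_T(h)\,dh.$$
Under the uniform mixture over $h$, the ratio $\hat L_T/\bar L_T$ is a nonnegative martingale. It is therefore bounded $\mathbb P_h$-almost surely for almost every $h$.

By (2), eventually $(\log L_T)''\le-cT$ on $I$. The law of the iterated logarithm gives $(\log L_T)'(h)=O(\sqrt{T\log\log T})$ almost surely. A Gaussian integral then shows that $\bar L_T/L_T(h)\le T^{-1/2+o(1)}$. Hence
$$\log\big(L_T(h)/\hat L_T\big)\ge(\tfrac12-o(1))\log T.$$

By (2), the $t$-th increment of the left side has absolute value at most $C|h-\hat h_t|$. Its conditional mean is at most $(1+C\kappa)(h-\hat h_t)^2/(2V)$. By the martingale strong law, the martingale part is $o\big(\sum_{t\le T}(h-\hat h_t)^2\big)+O(1)$ almost surely. Therefore
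$$\liminf_T\|h-\hat h\|^2\ge V(1-C\kappa)\quad\text{almost surely.} \tag{11}$$

We now choose the estimators. If $\inf_Iy_t'\ge s$, let $\hat h_t$ minimize $|y_t|$ on $I$, so that $s|h-\hat h_t|\le|y_t(h)|$. Otherwise, let $\hat h_t$ be the projection onto $I$ of $\alpha+t^{-1}\sum_{r<t}\xi(Z_r)$. The error of this second estimator has fourth moment $O(t^{-2})$. By Cauchy–Schwarz, the rounds using it contribute in expectation at most
$$C\sum_{t\le T}t^{-1}\,\mathbb P_h(\inf\nolimits_Iy_t'<s)^{1/2}=o(\log T)$$
to $\sum_{t\le T}(h-\hat h_t)^2$. The lemma follows from (11). ∎

Recall the sequences $d_t$ and $x_t$ from Section 4. Put $V_0=V-\sigma^2=(1-\rho)V$.

**Lemma C.2.** *Fix $u,\lambda\ge0$ with $u+\lambda(1-\rho)>0$. For small $\kappa$ and almost every $h\in I$,*
$$\|ux+\lambda d\|^2\ge u^2V+(2u\lambda+\lambda^2)V_0-C\kappa-o_P(1), \tag{12}$$
*where $C$ may depend on $u$ and $\lambda$.*

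*Proof.* **1. Decomposition.** We have $x_t=x_t(h)=\bar a_th+\bar b_t-\alpha$. Here $\bar a_t,\bar b_t$ are the conditional means of $a_t,b_t$ given $\mathcal H_{t-1}$, and they do not depend on $h$. Write $d_t=m_t(h)+r_t$, where
$$m_t(h)=\frac1t\sum_{s<t}\big(a_s\pi_h(Z_s)+b_s-\alpha\big),\qquad r_t=\frac1t\sum_{s<t}a_s\big(B_s-\pi_h(Z_s)\big).$$
Since $\partial_h\pi_h=\pi_h(1-\pi_h)/(h(1-h))$,
$$m_t'(h)=\frac{v_t(h)}{h(1-h)},\qquad v_t(h)=\frac1t\sum_{s<t}a_s\pi_h(Z_s)\big(1-\pi_h(Z_s)\big).$$

**2. Slopes.** Under $P_h$ we have $|q^*-1/2|\le C\kappa$ and $\mathbb P(a_t=0\mid q_t,\text{past})=\min\{1,|2q_t-1|\}$. Consistency, Markov's inequality and the martingale law of large numbers give
$$\frac1T\sum_{t\le T}\mathbb P_h(\bar a_t<1-C\kappa)\to0,\qquad \mathbb P_h\Big(\frac1t\sum_{s<t}(1-a_s)>C\kappa\Big)\to0.$$
Also $|\pi_{h'}-\pi_\alpha|\le C\kappa$ for $h'\in I$, and $\mathbb E_{Q_\alpha}[\pi_\alpha(1-\pi_\alpha)]=(1-\rho)\sigma^2$. Hence
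$$\mathbb P_h\big(\inf\nolimits_Iv_t\ge(1-\rho)\sigma^2-C\kappa\big)\to1. \tag{13}$$
Lemma C.1, applied to $y_t=ux_t+\lambda m_t$, gives
$$\|y\|^2\ge V\big(u+\lambda(1-\rho)\big)^2-C\kappa-o_P(1).$$

**3. The unobserved part.** Condition on $\mathcal F_\infty$. Then $\sum_{t\le T}r_t^2$ is a quadratic form in independent, centered, bounded variables. Its $(s,s')$ coefficient is at most $1/\max(s,s')$, so its variance is $O(\log T)$. Its mean is $\sum_{t\le T}v_t(h)/t$. By (13),
$$\|r\|^2\ge(1-\rho)\sigma^2-C\kappa-o_P(1).$$

By the dual Hardy inequality, the conditional variance of the centered sum $\sum_{t\le T}y_tr_t$ is at most
$$\sum_s\Big(\sum_{s<t\le T}\frac{y_t}t\Big)^2\le4\sum_{t\le T}y_t^2.$$
Hence $\langle y,r\rangle=o_P(1)\|y\|$. Expand $\|y+\lambda r\|^2$ and use $V(1-\rho)^2+(1-\rho)\sigma^2=V_0$ to obtain (12). ∎

For i.i.d. Bernoulli$(\alpha)$ errors, the same quadratic-form bound and a martingale variance calculation give
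$$\|d\|^2\to\sigma^2,\qquad \langle d,e-\alpha\rangle\to0\qquad\text{in probability.} \tag{14}$$

**Proof of Theorem 4.1(ii).** If $\rho<1/2$, then $V_0>\sigma^2$. Take $u=0$, $\lambda=1$ and small $\kappa$ in (12). For almost every $h\in I$, the event $\{\|d\|^2>(V_0+\sigma^2)/2\}$ has $\mathbb P_h$-probability tending to one. By (14), its probability under coin tossing tends to zero. The two laws are therefore singular. The formula for $\epsilon^*$ follows from (3). ∎

**Proof of Theorem 4.2(ii).** By (14) and $\gamma$-independence, there are events $\mathcal A_T$ of $\mathbb P_h$-probability at least $1-\gamma-o(1)$ on which $\|d\|^2=\sigma^2+o(1)$ and $\langle d,e-\alpha\rangle=o(1)$.

The sum $\sum_td_t(e_t-\alpha-x_t)$ is a martingale in the filtration generated by $\mathcal H_t$ and the scores up to time $t$. Its predictable variation is at most $\sum_td_t^2$. Stop it before this bound exceeds $2\sigma^2\log T$. Chebyshev's inequality then gives $\langle d,x\rangle=o_P(1)$ on $\mathcal A_T$.

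Expand (12) with $u=1$. On $\mathcal A_T$, for almost every $h\in I$,
$$\|x\|^2\ge V+2\lambda V_0-\lambda^2(\sigma^2-V_0)-C\kappa-o_P(1).$$
If $\rho>1/2$, choose $\lambda=V_0/(\sigma^2-V_0)$. The main term becomes
$$\frac{\sigma^4}{\sigma^2-V_0}=\frac{\sigma^2\rho}{2\rho-1}.$$
Take expectations, using $\|x\|^2\ge0$, and let $\kappa\to0$.

If $\rho=1/2$, then $V_0=\sigma^2$ and the main term is $V+2\lambda\sigma^2$. Let $\kappa\to0$ and then $\lambda\to\infty$. ∎

**Proof of Proposition 4.3.** Suppose the predictor is $0$-independent, and fix $0<r<\alpha$. Under $P_\alpha$ we have $q^*=1/2$. The $\mathcal F_T$-measurable event $\mathcal A=\{\sum_{t\le T}(1-a_t)\le rT\}$ therefore has probability tending to one. A change of measure and the law of large numbers give
$$\mathbb P_0(\mathcal A)\ge\exp\{-T\,\mathrm{KL}(Q_\alpha\|Q_0)-o(T)\}.$$

Under $P_0$ we have $e_t=b_t\le1-a_t$. Chernoff's bound for the i.i.d. errors gives $\mathbb P_0(\mathcal A)\le\exp\{-T\,\mathrm{kl}(r\|\alpha)\}$. Letting $r\to0$,
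$$\mathrm{KL}(Q_\alpha\|Q_0)\ge-\log(1-\alpha). \tag{15}$$

For randomized response at $\epsilon^*$,
$$\chi^2(Q_\alpha\|Q_0)=4\alpha^2\sinh^2(\epsilon^*/2)=\frac{\alpha}{1-\alpha}.$$
The strict Jensen inequality $\mathrm{KL}<\log(1+\chi^2)$ shows that (15) fails at $\epsilon^*$. By continuity it also fails at some $\epsilon'>\epsilon^*$. An $\epsilon$-LDP predictor with $\epsilon\le\epsilon'$ is also $\epsilon'$-LDP, which proves the claim. ∎

## D. Analysis of Algorithm 2

**Proof of Theorem 5.1(i).** Apply Lemma A.1 with increments $\zeta_t=\xi(Z_t)+N_t$ and $p_t(\theta)=\mathbb E\Phi(\beta_tS-\theta)$. The function $p_t$ is decreasing, and each of its derivatives is bounded uniformly in $P$ and $t$. We have $\mathbb E(\zeta^{(\alpha)})^2=V+\iota\sigma^2=2\sigma^2$. Together with (4), this makes all three differences in (5) vanish.

**1. The densities.** Put $\mu_3=\mathbb E(\zeta^{(\alpha)})^3$ and $c_0=\mu_3/(6\sigma^2)$. Fix a smooth function $\Lambda$ on $[-1,1]$ with $\Lambda'>0$ and
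$$\Lambda(0)=0,\qquad \Lambda'(0)=\frac1{\sigma^2},\qquad \Lambda''(0)=\frac{\mu_3}{3\sigma^6}-\frac{s_1-s_0}{\sigma^4}.$$
Define $f_t(\theta)=p_t(\theta+c_0\eta_t)-\alpha$ and $\ell_t=\Lambda(f_t)$. Let $g_t$ be the density with $g_t'/g_t=\ell_t/\eta_t$. It is log-concave.

Since $\ell_t$ is bounded, a shift of the argument by $\eta_tx$ changes $g_t$ and $g_{t+1}$ by a factor of at most $e^{C|x|}$. Hence $\nu_t\asymp g_t$ and $\nu_t^+\asymp g_{t+1}$.

Integration by parts gives
$$\int\ell_t^{2j}g_t=-(2j-1)\eta_t\int\ell_t^{2j-2}\ell_t'\,g_t\le C_j\,\eta_t\int\ell_t^{2j-2}g_t.$$
Therefore $\int|g_t'|\le C\eta_t^{-1/2}$. With $\psi_t=|\ell_t|+\sqrt{\eta_t}$, we also obtain
$$\int\psi_t^6g_t\le C\eta_t^3. \tag{16}$$

**2. The defects.** Put $J_t=(G_t-G_{t+1})/\eta_t$. Direct differentiation gives $\eta_t^3|g_t'''(\theta-\eta_tx)|\le Ce^{C|x|}\psi_t(\theta)^3g_t(\theta)$. Dropping the index $t$, Taylor's formula yields
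$$\frac{F-J}{g}=-(p-\alpha)+\frac{\mathbb E(\zeta^{(p)})^2}2\,\ell-\frac{\mathbb E(\zeta^{(p)})^3}6(\ell^2+\eta\ell')+O(\psi^3).$$
Substitute
$$p-\alpha=f-c_0\eta f'+O(\eta^2),\qquad \mathbb E(\zeta^{(p)})^2=2\sigma^2+(s_1-s_0)(p-\alpha),\qquad \mathbb E(\zeta^{(p)})^3=\mu_3+O(\psi).$$
The terms linear in $f$ cancel, and the right side becomes
$$\Big(c_0-\frac{\mu_3}{6\sigma^2}\Big)\eta f'+\Big(\frac{\sigma^2\Lambda''(0)}2+\frac{s_1-s_0}{2\sigma^2}-\frac{\mu_3}{6\sigma^4}\Big)f^2+O(\psi^3)=O(\psi^3).$$

For the backward defect, write $G_t=G_{t+1}+\eta_tJ_t$ and expand $G_{t+1}$. The three matched moments in (5) give
$$D_t(\theta)=\mathbb EJ_t(\theta-\eta_t\zeta^+)+O(\psi_{t+1}^3g_{t+1}).$$
Use Jensen's inequality, the shift bound from Step 1 and (16). Since $|p_t-\alpha|\le C\psi_t$, equation (16) also controls the last term of $\Delta_t$. We obtain
$$\Delta_t\le C\eta_t^3+\frac C{\eta_t^2}\int(G_t-G_{t+1})^2\Big(\frac1{g_t}+\frac1{g_{t+1}}\Big). \tag{17}$$

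**3. Two facts about log-concave densities.** Let $g$ be a positive log-concave density on $\mathbb R$, with distribution function $G$.

First, $\operatorname{Var}_g(\varphi)\le12\operatorname{Var}(g)\int\varphi'^2g$ for locally Lipschitz $\varphi$ (Bobkov, 1999). For another density $\tilde g$, we have $\int\varphi'(G-\tilde G)=\int\varphi(\tilde g-g)$ whenever $\varphi'$ has compact support. Cauchy–Schwarz and duality give
$$\int(G-\tilde G)^2/g\le12\operatorname{Var}(g)\,\chi^2(\tilde g\|g). \tag{18}$$

Second, if $\tilde g\propto g^{1+r}$ with $|r|\le1/8$, then
$$\chi^2(\tilde g\|g)\le Cr^2. \tag{19}$$
To see this, place a mode at zero and put $H=\log(g(0)/g)$. Convexity gives $H(x/2)\le H(x)/2$, so $\int e^{H/2}g\le2$. Now use $|e^{-rH}-1|^2\le Cr^2e^{H/2}$, and bound the normalizing constant below by Jensen's inequality.

**4. Variation in time.** Let $\bar g$ be the density with $\bar g'/\bar g=\ell_{t+1}/\eta_t$. Put
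$$h_t=\beta_{t+1}-\beta_t+|c_0|(\eta_t-\eta_{t+1})\le C(t+t_0)^{b-1}\le C\eta_t.$$
Since $S\in[0,1]$, we have $\ell_t(\theta+h_t)\le\ell_{t+1}(\theta)\le\ell_t(\theta-h_t)$. This has two consequences.

- Likelihood-ratio ordering gives $G_t(\theta-h_t)\le\bar G(\theta)\le G_t(\theta+h_t)$. Hence $|G_t-\bar G|\le Ch_tg_t$.
- Since $\ell_t$ is bounded and monotone, $\int|\ell_{t+1}-\ell_t|\le Ch_t\le C\eta_t$. Hence $\bar g\asymp g_t$.

Next, $g_{t+1}\propto\bar g^{1+r}$ with $r=\eta_t/\eta_{t+1}-1\le1/(t+t_0)$. Outside $[-C,\beta_{t+1}+C]$, the logarithmic derivatives of both densities point inward and have magnitude at least $c$. Their variances are therefore at most $C(t+t_0)^{2b}$.

Apply (18) and (19) to $\bar g$ and $g_{t+1}$ in both orders. Equation (19) also gives $\int\bar g^2/g_{t+1}\le C$. Splitting $G_t-G_{t+1}$ at $\bar G$ now bounds the integral in (17) by
$$C\big(h_t^2+(t+t_0)^{2b}r^2\big)\le C(t+t_0)^{2b-2}.$$
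Consequently,
$$\sum_t\Delta_t\le C\big(t_0^{1-3a}+t_0^{2(a+b)-1}\big)\to0\qquad\text{as }t_0\to\infty.$$

**5. Initialization.** Since $\beta_1=0$, the density $g_1$ does not depend on $P$. Center it at $z_\alpha$ and rescale by $(\sigma^2\eta_1/\phi(z_\alpha))^{1/2}$. Up to an additive constant, its logarithm is concave and converges pointwise to $-x^2/2$ as $t_0\to\infty$. Concavity provides an integrable envelope, so $\mathrm{TV}(\mathrm{Law}(\theta_1),g_1)\to0$.

Lemma A.1 now gives a bound that tends to zero uniformly in $P$ and $n$. Letting $n\to\infty$ proves (i). ∎

**Proof of Theorem 5.1(ii) and (iii).** Constants in this proof may also depend on $t_0$, $q$ and $r$. Let $\mathcal G_t$ be the complete past before $U_t$ and $S_t$ are generated. Fix $q\in[0,1]$ and put $y_t=\theta_t-\beta_tq$.

Suppose that $\mathbb P(S_t>q\mid\mathcal G_t)\le\alpha-2r$ for all $t$, where $r>0$. An error requires $S_t>q$ or $U_t<-y_t$. Hence $\mathbb E[\zeta_t\mid\mathcal G_t]\le-2r+\Phi(-y_t)$. Since $e^y\Phi(-y)$ is bounded, for large $t$ we have
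$$\mathbb E[e^{y_{t+1}}\mid\mathcal G_t]\le(1-r\eta_t)e^{y_t}+C\eta_t.$$
Thus $\sup_t\mathbb Ee^{y_t}<\infty$. Symmetrically, $\mathbb P(S_t\ge q\mid\mathcal G_t)\ge\alpha+2r$ implies $\sup_t\mathbb Ee^{-y_t}<\infty$. This direction also uses $\beta_{t+1}-\beta_t=o(\eta_t)$.

For regular $P$, the first bound applies to each $q>q^*$, and the second to each $q<q^*$. By Borel–Cantelli, $\theta_t/\beta_t\to q^*$ and $U_t/\beta_t\to0$ almost surely. This proves (ii).

For an arbitrary stream, the two bounds apply to $q=1$ and $q=0$. They give $\|\theta_t\|_{L^4}\le C(1+\beta_t)$. Summation by parts in $\zeta_t=(\theta_{t+1}-\theta_t)/\eta_t$ yields
$$\Big\|\sum_{t\le T}\zeta_t\Big\|_{L^4}\le\frac{C(1+\beta_{T+1})}{\eta_T}=o(\sqrt T). \tag{20}$$

The variables $\zeta_t-(e_t-\alpha)$ are centered given the past and $e_t$, and they have bounded moments. By Burkholder's inequality and (20), $\mathbb E\big(\sum_{t\le T}(e_t-\alpha)\big)^4=O(T^2)$. Borel–Cantelli gives the almost sure limit.

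The conditional variance of $\zeta_t-(e_t-\alpha)$ is $s_{e_t}-(e_t-\alpha)^2$. Since the frequency of errors tends to $\alpha$, its time average tends to $2\sigma^2-\sigma^2=\sigma^2$. The martingale central limit theorem and (20) prove (iii). ∎

**Proof of Theorem 5.1(iv).** Consider two score sequences that differ only in round $t$. Condition on all randomness through round $t$, on all seeds used by the channel, and on all two-point components of the noises. The two runs have equal thresholds through round $t$. Their next states satisfy $\theta_{t+1}-\theta_{t+1}'=y$, with $|y|\le C\eta_t$.

Let $m=\lceil1/\eta_t\rceil$. For $s=t+1,\dots,t+m$, modify the second run by adding $y(t+m+1-s)/m$ to $U_s$, and $y/(m\eta_s)$ to the Gaussian component of $N_s$. By induction, the two runs have the same thresholds and errors in these rounds, and their states coincide afterwards.

Since $m\le t+t_0$, we have $\eta_{t+m}\ge\eta_t/2$. The squared length of the shift, in standard Gaussian units, is therefore at most
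$$C(m\eta_t^2+1/m)\le C\eta_1.$$
The two conditional output laws are thus images, under one map, of standard Gaussian laws whose means are at most $C\sqrt{\eta_1}$ apart. Post-processing preserves GDP. So does averaging over the conditioned variables, whose law is the same in both runs. The thresholds are $C\sqrt{\eta_1}$-GDP, and $C\sqrt{\eta_1}\le\mu$ for large $t_0$. ∎
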